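# On the Limits of the Principle of Fermat-Lagrange at Abnormal Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brinkhuis's principle of Fermat-Lagrange for smooth-convex problems leaves one free to choose how the feasible set is perturbed. We determine how much this freedom can achieve at a point where a feasible set in $\mathbb R^n$ is locally $C^1$-equivalent to a real algebraic cone. The control set and the Banach space of parameters are arbitrary, and finitely many slack variables may be added. A set of tangent directions can be tested by a single perturbation if and only if it lies in the image of a polynomial map into the cone. Consequently, some perturbation detects non-stationarity for all objective functions if and only if the cone contains a polynomial curve with the same linear span.

Suppose that the constraints are at most $n-2$ smooth equations whose initial forms have degrees $\delta_i\ge2$ and define a nonsingular projective complete intersection with a real point. Then such a perturbation exists if $\sum\delta_i<n$. If $\sum\delta_i\ge n$, almost every tangent line can be tested only to the exclusion of all others. For another, explicit, system of $n-2$ quadratic equations, the least number of smooth variables in such a perturbation is exactly $2^{n-2}+1$.

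**Key Words.** Principle of Lagrange, smooth-convex problems, perturbation function, abnormal point, slack variables, tangent cone, rational curve.

## 1 Introduction

The multiplier rule of Lagrange has a well-known blind spot. At an abnormal point of a finite dimensional problem, the derivative of the constraint map is not surjective. One can then give the objective function the multiplier zero, and the rule holds whatever the objective is. One remedy is to change the rule by bringing in higher derivatives of the constraints. This is the route of Avakov, Arutyunov and others ([Av], [Ar], [A-M-T]). Another is to keep the rule and to change the description of the feasible set.

The theory of mixed smooth-convex problems of Ioffe and Tikhomirov ([I-T]) offers much room for the second remedy, especially in the form given to it by Brinkhuis ([B]). His principle of Fermat-Lagrange involves a smooth variable $x$, a control $u$ from an arbitrary set and a parameter $y$ from a Banach space. Subject to smoothness and convexity assumptions, the problem may depend on $y$ in any way.

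This freedom can remove abnormality. Suppose that the origin is a local minimum of $f$ on the cone $x_1x_3=x_2^2$. The usual rule says nothing. Apart from one line, which is easily restored, the cone is also described by
$$x_2-ux_1=0,\qquad x_3-ux_2=0,\qquad u\in\mathbb R .$$
This is a smooth-convex system, and at $x=0$ every control $u$ is optimal and regular. The principle gives $f'(0)(1,u,u^2)=0$ for all $u$. Hence $f'(0)=0$, which is the strongest possible first order conclusion.

We ask how far this can go, and find that the answer is governed by rational curves on the projectivized tangent cone. For the cone
$$x_1^3+x_2^3+x_3^3=0$$
any perturbation with finitely many slack variables lets the principle test the objective along at most one line. The same holds for
$$x_1^2+x_2^2=x_3^2+x_4^2,\qquad x_1^2+2x_2^2=3x_3^2 .$$
In the latter case Avakov's condition gives $f'(0)=0$. So that condition cannot be recovered from the principle of Fermat-Lagrange by any one such perturbation.

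The mechanism is as follows. Convexity allows the linearizations belonging to different optimal controls to be mixed. After a reduction to finite dimensions they generate an affine family of matrices. The kernels of these matrices depend rationally on the mixing parameters, and so the directions that are tested lie in the image of one polynomial map. For sets that are locally $C^1$-equivalent to algebraic cones, we show that there is no other obstruction. Together with theorems of Kollár on real rational curves, this gives a threshold in terms of the degrees of the constraints. A bound on the degree of the curves gives an exponential lower bound for the number of slack variables.

The closest earlier results known to us concern a single linearization. Gould and Tolle ([G-T]) characterize when a given smooth description yields normal multipliers for all objectives. Levin, Kileel and Boumal ([L-K-B], Theorem 2.4) show that a smooth parametrization preserves stationarity at a given point, for all objectives, exactly when the image of its differential is the tangent cone. That cone must then be a linear space. In the present paper all descriptions compete, and each may supply infinitely many linearizations. The quadratic cone above shows that neither linearity nor convexity of the tangent cone is then necessary.

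Our main theorem has two restrictions: the number of slack variables is finite, and the perturbation of the feasible set is chosen before the objective. We show that infinitely many slack variables remove the obstruction. We also give a problem in two variables for which, without slack variables, even a perturbation adapted to the objective leaves false candidates in every neighbourhood of the singular point.

## 2 Statement of the results

We first recall the framework of [B]. Let $X$ and $Y$ be Banach spaces, $U$ a set and $F:X\times U\times Y\to\mathbb R\cup\{\infty\}$ a function. Let $\hat r=F(\hat x,\hat u,0)$ be finite. Write $W=Y\times\mathbb R$ and let $\pi:W\to Y$ be the projection.

Let $T\subseteq X\times W$ be the tangent space at $(\hat x,0,\hat r)$ to the finite part of the graph of $F(\cdot,\hat u,\cdot)$. It consists of the vectors $v$ for which the distance from $(\hat x,0,\hat r)+\lambda v$ to this graph is $o(|\lambda|)$ as $\lambda\to0$. Let $S$ be the projection of $T$ to $W$, and put
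$$C(x)=\{(y,r)\in W\mid r\ge F(x,u,y)-\hat r\text{ for some }u\in U\},\qquad C=C(\hat x).$$
The *condition of Fermat-Lagrange* asks for a nonzero $\alpha\in W^*$ with $\alpha(S)=0$ and $\alpha(C)\subseteq\mathbb R_+$. The *regularity condition* is $0\in\operatorname{int}\pi(S+C)$.

**Assumptions 2.1** ([B]). For some open neighbourhood $V$ of $\hat x$, Banach space $Z$ and map $g:V\times U\times W\to Z$:

(i) the finite part of the graph of $F$ over $V$ is the zero set of $g$;

(ii) for each $u$, the map $g_u=g(\cdot,u,\cdot)$ is strictly differentiable at every point, that is, of class $C^1$;

(iii) $\partial_wg_u(\hat x,w)$ is surjective whenever $g_u(\hat x,w)=0$;

(iv) $S$ has finite codimension in $W$;

(v) $C(x)$ is convex for all $x\in V$.

By Theorem 2.2 of [B], under these assumptions the condition of Fermat-Lagrange is necessary for $(\hat x,\hat u)$ to minimize $F(x,u,0)$ locally in $x$ and globally in $u$.

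Now let $M\subseteq\mathbb R^n$ be a set containing the origin. Its *tangent cone* $K$ consists of the limits of sequences $x_j/t_j$ with $x_j\in M$ and $t_j\downarrow0$. An *objective* is a $C^1$ function $f:\mathbb R^n\to\mathbb R$. The origin is *stationary* for $f$ if $f'(0)d\ge0$ for all $d\in K$.

**Definition 2.2.** A *perturbation* of $M$ consists of a finite dimensional space $X$, a linear surjection $\theta:X\to\mathbb R^n$, a set $U$, a Banach space $Y$ and a set $D\subseteq X\times U\times Y$. We require that
$$D_0=\{x\mid (x,u,0)\in D\text{ for some }u\}$$
contains $0$, and that $\theta(D_0)$ is a relative neighbourhood of $0$ in $M$. The number of *slack variables* is $\dim X-n$.

A *test* of an objective $f$ is a pair $(F,\hat u)$ with the following properties: $F$ is finite exactly on $D$, one has $F(x,u,0)=f(\theta x)$ whenever $(x,u,0)\in D$, the point $(0,\hat u,0)$ lies in $D$, and Assumptions 2.1 hold at $(0,\hat u)$. A test is *regular* if the regularity condition holds.

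The perturbation *rejects* $f$ if the condition of Fermat-Lagrange fails for some test of $f$. It is *complete* if it rejects every objective for which the origin is not stationary.

A direction $d\in\mathbb R^n$ is *visible* if, for some regular test of some objective, there is $(\xi,y,r)\in T$ with $\theta\xi=d$ and $-y\in\mathbb R_+\pi(C)$.

Thus only the way in which the feasible set varies is fixed in advance. The dependence of the objective on $y$, the control $\hat u$ and the map $g$ may be chosen anew for each $f$. Rejection means that the principle proves that the origin is not a local minimum of $f$ on $M$. The visible directions are the feasible directions of the regular linearized problems. They are the directions along which $x$ is varied in the proof in [B].

An *algebraic cone* is the common real zero set of a family of homogeneous polynomials. We call $M$ *conical* if a local $C^1$ diffeomorphism $\varphi$ with $\varphi(0)=0$ carries $M$ onto an algebraic cone near the origin. After composing with $\varphi'(0)^{-1}$ we may assume that $\varphi'(0)$ is the identity, and the cone is then $K$.

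**Theorem 2.3.**

(a) *Let $M$ be arbitrary and let $A$ be a real algebraic set containing $K$. For every perturbation of $M$ the following hold.*

- *There is a polynomial map $\Psi:\mathbb R^\nu\to A$, for some $\nu$, whose image contains all visible directions.*
- *Any two nonzero visible directions are, up to nonzero factors, values of a polynomial curve $\mathbb R\to A$ of degree at most $\dim X-1$.*
- *If $f$ is rejected, then $f'(0)d<0$ for some visible direction $d$.*

(b) *Let $M$ be conical and let $\Psi:\mathbb R^\nu\to K$ be a polynomial map. Then some perturbation makes all multiples of all values of $\Psi$ visible, and rejects every $f$ for which $f'(0)\circ\Psi$ is not identically zero. If $\Psi$ is a curve of degree $e$ whose image spans $\mathbb R^n$, one can take $\dim X=e+1$.*

For example, a polynomial map into $\{x_1x_2=0\}$ has a vanishing component. So for the complementarity set $\{x\in\mathbb R^2_+\mid x_1x_2=0\}$, every perturbation fails to reject one of the objectives $-x_1$ and $-x_2$.

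**Corollary 2.4.** *Let $M$ be conical. A set of directions can be made visible by one perturbation if and only if it lies in the image of a polynomial map into $K$. A complete perturbation exists if and only if some polynomial curve in $K$ has the same linear span as $K$.*

We apply this to abnormal systems of equations. Let $1\le k\le n-2$ and let $M=\{G_1=\dots=G_k=0\}$, where the $G_i$ are $C^\infty$ functions near $0$ with
$$G_i(x)=p_i(x)+O(|x|^{\delta_i+1}).$$
Here $p_i$ is a real form of degree $\delta_i\ge2$. Assume that the $p_i$ have a nonzero common real zero, and that their gradients are linearly independent at every nonzero common complex zero. They then define a nonsingular variety $Q\subseteq\mathbb P^{n-1}$. We shall see that $Q(\mathbb R)$ is the set of lines through $0$ in $K$. A line is called visible if it contains a nonzero visible direction.

**Theorem 2.5.** *Let $M$ and $Q$ be as in the preceding paragraph.*

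(a) *Suppose $\sum\delta_i<n$. Then $M$ has a complete perturbation. Finitely many lines in $Q(\mathbb R)$ can be made visible by one perturbation if and only if they lie in one connected component of $Q(\mathbb R)$.*

(b) *Suppose $\sum\delta_i\ge n$. Then the visible lines of each perturbation lie in a proper algebraic subset of $Q$. Moreover, there is a null set in $Q(\mathbb R)$ such that any perturbation with a visible line outside this set has no other visible line.*

(c) *Suppose $\sum\delta_i\ge n$ and $k=n-2$. Then each perturbation has at most one visible line, and none is complete.*

Part (c) covers the two negative examples of the introduction. When $\sum\delta_i\ge n$ and $k<n-2$, Corollary 2.4 reduces completeness to a question about the rational curves on $Q$, which we do not decide in general.

A complete perturbation, when it exists, may have to be very large.

**Corollary 2.6.** *Let $n\ge3$ and*
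$$M=\{x\in\mathbb R^n\mid x_1x_{i+1}=x_i^2\ \text{ for }2\le i\le n-1\}.$$
*Then $M$ has a complete perturbation with $\dim X=2^{n-2}+1$. Every perturbation with smaller $\dim X$ has at most one visible line and is not complete.*

Finally we examine the two restrictions mentioned in the introduction.

**Proposition 2.7.** *If Definition 2.2 is relaxed to allow a separable Hilbert space $X$, with $\theta$ continuous, then every conical set has a complete perturbation.*

By Theorem 2.3(b) with constant $\Psi$, the origin of a conical set can be rejected for any one objective for which it is not stationary. The price may be abnormality at neighbouring points. Tests at other points are defined by translation.

**Proposition 2.8.** *Let $M=\{x\in\mathbb R^2\mid x_1x_2=0\}$. Suppose that a perturbation without slack variables rejects some objective at the origin. Then, on one of the two axes, there is no regular test at any nonzero point sufficiently near the origin. In particular, no perturbation without slack variables rejects $f=x_1+x_2$ at all points of a neighbourhood of $0$ in $M$, although $f$ has no stationary point on $M$.*

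## 3 Proof of the results

The analytic tools are the implicit function theorem and Lyusternik's tangent space theorem ([I-T]). The latter says that the tangent space to the zero set of a $C^1$ map between Banach spaces, at a zero where the derivative is surjective, is the kernel of that derivative. We prepare the proof of Theorem 2.3 with three lemmas.

The first lemma reduces a test to finite dimensions. A *section* is a $C^1$ map $s$, defined near $0\in X$, with values in a finite dimensional subspace of $W$ and with $s(x)\in C(x)$. For a finite dimensional subspace $E\subseteq Y$, let $C_E$ be the set of values $s(0)$ of the sections with values in $E\times\mathbb R$. This set is convex by (v), and it increases with $E$. The phrase "for large $E$" means for all finite dimensional $E$ containing a suitable finite dimensional subspace.

**Lemma 3.1.** *Let $(F,\hat u)$ be a test and let $N$ be the closed linear span of $\pi(C)$. Then $N$ has finite codimension and $C=\bigcup_EC_E$. There is a section $s$ with $s(0)=0$ whose derivative $L=s'(0)$ has the following properties.*

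(a) *$(\xi,L\xi)\in T$ for all $\xi$, and $y-\pi L\xi\in N$ for all $(\xi,y,r)\in T$.*

(b) *$\operatorname{span}\pi(C_E)=N\cap E$ for large $E$.*

(c) *If the test is regular, then $\pi LX+N=Y$, and $\pi LX+\mathbb R_+\pi(C_E)=E$ for large $E$.*

(d) *If the condition of Fermat-Lagrange fails, then the test is regular, and $LX+\mathbb R_+C_E=E\times\mathbb R$ for large $E$.*

*Proof.* We may assume $\hat r=0$. By (iii) and the tangent space theorem, $T=\ker g_{\hat u}'(0,0)$. Put $T_0=\ker\partial_wg_{\hat u}(0,0)$. Then $\dim S/T_0\le\dim X$, so the closed subspace $T_0$ has finite codimension by (iv). Hence $S$ is closed and $Z\cong W/T_0$ is finite dimensional.

The implicit function theorem gives the following observation. If $w\in E\times\mathbb R$ satisfies $g_u(0,w)=0$, and $\partial_wg_u(0,w)$ maps $E\times\mathbb R$ onto $Z$, then there is a section $s$ with values in $E\times\mathbb R$ such that $s(0)=w$ and $g_u(x,s(x))=0$. By (iii), this applies to each zero of $g_u(0,\cdot)$ for large $E$. We may add $(0,r)$ with $r\ge0$ to any section, so $C=\bigcup_EC_E$.

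Let $s$ be the section obtained for $u=\hat u$ and $w=0$. Then
$$T=\{(\xi,L\xi+w)\mid\xi\in X,\ w\in T_0\},\qquad S=LX+T_0 .$$
For large $E$, the zeros of $g_{\hat u}(0,\cdot)$ near $0$ in $E\times\mathbb R$ form a manifold with tangent space $T_0\cap(E\times\mathbb R)$. Surjectivity is an open condition, so by the observation these zeros lie in $C_E$. Therefore
$$T_0\cap(E\times\mathbb R)\subseteq\operatorname{cl}(\mathbb R_+C_E),\qquad \pi(T_0)\cap E\subseteq\operatorname{cl}(\mathbb R_+\pi(C_E)).\tag{1}$$
In particular $\pi(T_0)\subseteq N$, which proves (a).

The subspace $\pi(T_0)$ is closed and of finite codimension, because $\pi(T_0)\times\mathbb R=T_0+(0\times\mathbb R)$. Every subspace containing it is closed. Hence $N$ has finite codimension, and
$$N=\pi(T_0)+\operatorname{span}(\pi c_1,\dots,\pi c_l)$$
for finitely many $c_j\in C$. Take $E$ so large that all $c_j$ lie in $C_E$. When an element of $N\cap E$ is decomposed in this way, its term from $\pi(T_0)$ lies in $E$. Now (b) follows from (1).

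If the test is regular, then $\pi(S)+\mathbb R_+\pi(C)=Y$. By finite codimension, there are finitely many $c_j\in C$ with
$$Y=\pi(T_0)+\pi LX+\textstyle\sum_j\mathbb R_+\pi c_j .$$
This gives $\pi LX+N=Y$. Decomposing elements of $E$ and using (1) as before, we see that $\pi LX+\mathbb R_+\pi(C_E)$ is dense in $E$ for large $E$. A dense convex subset of a finite dimensional space is the whole space. This proves (c).

If the condition of Fermat-Lagrange fails, separation in the finite dimensional space $W/S$ shows that the image of $C$ is a neighbourhood of $0$. So the test is regular, and $W=T_0+LX+\sum_j\mathbb R_+c_j$ for finitely many $c_j\in C$. The same density argument, now with the first inclusion in (1), proves (d). □

The second lemma is a finite dimensional form of the mixing argument in [I-T] and in step 2 of [B]. We write $\operatorname{ri}$ for the relative interior.

**Lemma 3.2.** *Let $X$ and $E$ be finite dimensional, and let $H(x)\subseteq E$ be convex for $x$ near $0$. Let $P\ni0$ be a convex cone whose nonzero elements are positive multiples of values at $0$ of local $C^1$ selections of $H$. Let $h$ be such a selection, with $h(0)=0$ and $h'(0)X+P=E$. Then $h'(0)X+\operatorname{ri}P=E$. If $-h'(0)\xi\in\operatorname{ri}P$, there are points $x(\lambda)=\lambda\xi+o(\lambda)$ with $0\in H(x(\lambda))$ for small $\lambda>0$.*

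*Proof.* The first claim holds because $P+v\subseteq\operatorname{ri}P$ for $v\in\operatorname{ri}P$.

A point of $\operatorname{ri}P$ is a combination, with strictly positive coefficients, of finitely many elements of $P$ spanning $\operatorname{span}P$. So $-h'(0)\xi=\sum a_jh_j(0)$, where $a_j>0$, the $h_j$ are selections and the $h_j(0)$ span $\operatorname{span}P$. The map
$$(x,b)\mapsto h(x)+\textstyle\sum_j b_jh_j(x)$$
vanishes at $(0,0)$. Its derivative there is surjective and annihilates $(\xi,a)$. Hence it has zeros $(x(\lambda),b(\lambda))=\lambda(\xi,a)+o(\lambda)$. For small $\lambda>0$ all $b_j(\lambda)$ are positive. Division by $1+\sum b_j(\lambda)$ exhibits $0$ as a convex combination of points of $H(x(\lambda))$. □

The third lemma produces all our perturbations.

**Lemma 3.3.** *Let $M$ be conical, let $X$ and $Y$ be Banach spaces, and let $\theta:X\to\mathbb R^n$ be a continuous linear surjection. Let $\mathcal B$ be a nonempty convex set of continuous linear maps $X\to Y$ with $\theta(\ker\Lambda)\subseteq K$ for all $\Lambda\in\mathcal B$. Then there is a perturbation with these $X,\theta,Y$ (in the relaxed sense if $\dim X=\infty$) with the following property. For each surjective $\Lambda\in\mathcal B$, all of $\theta(\ker\Lambda)$ is visible, and every $f$ with $f'(0)\theta(\ker\Lambda)\ne0$ is rejected.*

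*Proof.* Choose $\varphi$ as in the definition of a conical set, on an open set $O\ni0$, with $\varphi'(0)=I$. Let $\iota$ be a linear right inverse of $\theta$. On $V=\theta^{-1}(O)$ put
$$\tilde\varphi(x)=x+\iota\bigl(\varphi(\theta x)-\theta x\bigr).$$
Then $\theta\tilde\varphi=\varphi\theta$, $\tilde\varphi(0)=0$ and $\tilde\varphi'(0)=I$. Choose a polynomial $\rho\ge0$ with zero set $K$, and fix $\Lambda_0\in\mathcal B$. Let $U=\mathcal B\times[0,1]$. For $u=(\Lambda,\sigma)$ define
$$h(x,u)=\bigl(\sigma\Lambda+(1-\sigma)\rho(\varphi(\theta x))\Lambda_0\bigr)\tilde\varphi(x).$$
Let $D$ be the graph of $h$ over $V\times U$.

If $\theta x\in M$, then $h(x,u)=0$ for $\sigma=0$. If $\theta x\notin M$, the operator in brackets is a positive multiple of an element of $\mathcal B$. In that case $h(x,u)=0$ would give $\varphi(\theta x)\in K$, which is false. Thus $D_0=\theta^{-1}(M\cap O)$.

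Given $f$, put $F=f(\theta x)$ on $D$ and $F=\infty$ elsewhere. Assumptions (i)–(iii) hold with $g=(y-h(x,u),\,r-f(\theta x))$. The set $h(x,U)$ is the convex hull of the convex set $\mathcal B\tilde\varphi(x)$ and one point, so (v) holds.

Let $\hat u=(\Lambda,1)$ with $\Lambda$ surjective. Then
$$T=\{(\xi,\Lambda\xi,f'(0)\theta\xi)\mid\xi\in X\},\qquad C=0\times\mathbb R_+ .$$
So $S$ has codimension at most one, $(F,\hat u)$ is a regular test, and $\theta(\ker\Lambda)$ is visible. If $f'(0)\theta$ does not vanish on $\ker\Lambda$, then $S=W$ and the condition of Fermat-Lagrange fails. □

**Proof of Theorem 2.3.** There are five steps, of which the first four prove (a). If there is no regular test, nothing is visible, and by Lemma 3.1(d) nothing is rejected. So we assume that a regular test exists.

*Step 1. Each regular test determines a surjective linear map $B:X\to\mathbb R^m$, with a common target for all tests, and the directions it makes visible lie in $\theta(\ker B)$.*

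*Proof of step 1.* Put
$$H(x)=\{y\mid(x,u,y)\in D\text{ for some }u\}.$$
For every test we have $H(x)=\pi(C(x))$. Hence $H(x)$ is convex for $x$ near $0$, and the space $N$ of Lemma 3.1 does not depend on the test. Let $q:Y\to Y/N\cong\mathbb R^m$ be the quotient map.

For a regular test, let $s$ be the section from Lemma 3.1, and put $h=\pi s$ and $B=qh'(0)$. By Lemma 3.1(c), $B$ is surjective. If $(\xi,y,r)\in T$ and $-y\in\mathbb R_+\pi(C)$, then $y\in N$, and so $B\xi=0$ by Lemma 3.1(a). □

Let $\mathcal A$ be the affine hull of all these maps $B$. It is finite dimensional.

*Step 2. There is a polynomial map $\Psi$ into $A$ whose image contains $\theta(\ker B)$ for every surjective $B\in\mathcal A$.*

*Proof of step 2.* Choose regular tests numbered $0,\dots,l$ whose maps $B_0,\dots,B_l$ affinely span $\mathcal A$. Let $h_0,\dots,h_l$ be the corresponding selections of $H$. For $t\in\mathbb R^l$ put
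$$B(t)=B_0+\sum_i t_i(B_i-B_0),\qquad h^t=h_0+\sum_i t_i(h_i-h_0).$$
Take $E$ large for test $0$ and containing the values of all $h_i$. Let $P=\mathbb R_+\pi(C_E)$, formed for test $0$. By Lemma 3.1,
$$\operatorname{span}P=N\cap E,\qquad h_0'(0)X+P=E .$$

The second equality remains true for $h^t$ when $t$ is small. Otherwise there would be $t^{(j)}\to0$ and unit functionals on $E$ that are nonnegative on $P$ and vanish on $(h^{t^{(j)}})'(0)X$. A limit of these functionals would contradict the equality for $h_0$.

Now let $t$ have small positive coordinates. Then $h^t$ is a selection of $H(x)\cap E$. By Lemma 3.2, the set
$$\{\xi\mid-(h^t)'(0)\xi\in\operatorname{ri}P\}$$
is a nonempty relatively open subset of $\ker B(t)$. For each $\xi$ in it there are points $\lambda\xi+o(\lambda)$ in $D_0$, so $\theta\xi\in K\subseteq A$. As $A$ is algebraic, it follows that $\theta(\ker B(t))\subseteq A$.

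Choose an inner product on $X$. For all $t\in\mathbb R^l$ and $z\in X$, writing $B=B(t)$, define
$$\Psi(t,z)=\theta\Bigl(\det(BB^{\mathsf T})\,z-B^{\mathsf T}\operatorname{adj}(BB^{\mathsf T})\,Bz\Bigr).$$
For $m=0$ this means $\Psi(t,z)=\theta z$. The map $\Psi$ is polynomial. When $B$ is surjective, the expression in brackets is a positive multiple of the orthogonal projection of $z$ onto $\ker B$. So $\Psi(t,X)=\theta(\ker B(t))$ for such $t$. We have just shown that $\Psi$ maps a nonempty open set into $A$. Hence it maps all of $\mathbb R^l\times X$ into $A$. □

Steps 1 and 2 prove the first assertion of (a).

*Step 3. The bound on the degree holds.*

*Proof of step 3.* Let $d_0,d_1$ be nonzero visible directions. Write $d_i=\theta\xi_i$ with $\xi_i\in\ker B^{(i)}$, where $B^{(i)}\in\mathcal A$ is surjective. Both kernels have dimension $\kappa=\dim X-m\ge1$. Choose a linear map $R:X\to\mathbb R^\kappa$ which is injective on both. The square matrix
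$$J(t)=\begin{pmatrix}(1-t)B^{(0)}+tB^{(1)}\\ R\end{pmatrix},\qquad t\in\mathbb R,$$
is invertible at $t=0$ and $t=1$. Put $c(t)=1$ if $\kappa=1$, and $c(t)=(1-t)R\xi_0+tR\xi_1$ if $\kappa\ge2$. Define
$$\gamma(t)=\theta\,\operatorname{adj}J(t)\begin{pmatrix}0\\ c(t)\end{pmatrix}.$$

Only $m$ rows of $J$ depend on $t$, so the entries of $\operatorname{adj}J$ have degree at most $m$. Thus $\deg\gamma\le m$ if $\kappa=1$, and $\deg\gamma\le m+1$ if $\kappa\ge2$. In both cases $\deg\gamma\le\dim X-1$.

When $J(t)$ is invertible, its upper block is a surjective element of $\mathcal A$, and $\gamma(t)$ lies in the image under $\theta$ of the kernel of that block. By step 2, $\gamma(t)\in A$ for all but finitely many $t$, and hence for all $t$. Finally, $\gamma(i)$ is a nonzero multiple of $d_i$ for $i=0,1$. □

*Step 4. If $f$ is rejected, then $f'(0)d<0$ for some visible $d$.*

*Proof of step 4.* Take a test of $f$ for which the condition fails. By Lemma 3.1(d) it is regular, and for large $E$ the cone $P=\mathbb R_+C_E$ satisfies $LX+P=E\times\mathbb R$. Hence $LX+\operatorname{ri}P=E\times\mathbb R$, and we can choose $\xi$ with
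$$-L\xi-(0,1)\in\operatorname{ri}P .$$
We have $(\xi,L\xi)\in T$ and $-\pi L\xi\in\mathbb R_+\pi(C)$. So $d=\theta\xi$ is visible.

Apply Lemma 3.2 on $X\times\mathbb R$ to the sets $(C(x)\cap(E\times\mathbb R))+(0,\tau)$, the selection $s(x)+(0,\tau)$ and the direction $(\xi,1)$. We obtain $x(\lambda)=\lambda\xi+o(\lambda)$ and $\tau(\lambda)=\lambda+o(\lambda)$ with $(0,-\tau(\lambda))\in C(x(\lambda))$. This means that
$$f(\theta x(\lambda))-f(0)\le-\tau(\lambda).$$
Therefore $f'(0)d\le-1$. □

*Step 5. Part (b) holds.*

*Proof of step 5.* Write $\Psi(t)=\sum_{|\mu|\le e}a_\mu t^\mu$ in multi-index notation. Let $X'$ be a complement in $\mathbb R^n$ to the span of the $a_\mu$. Let $X$ consist of the pairs $(z,z')$ with $z=(z_\mu)_{|\mu|\le e}$ real and $z'\in X'$. Put $\theta(z,z')=\sum a_\mu z_\mu+z'$.

For each $\mu\ne0$ choose an index $i(\mu)$ with $\mu_{i(\mu)}>0$, and let $\mu^-$ be obtained by lowering that entry by one. Define
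$$\Lambda_t(z,z')=\bigl((z_\mu-t_{i(\mu)}z_{\mu^-})_{\mu\ne0},\ z'\bigr).$$
For $\nu=1$ the first block is Kronecker's singular pencil. The equations are triangular, so $\Lambda_t$ is surjective and its kernel is spanned by $((t^\mu)_\mu,0)$. Thus $\theta(\ker\Lambda_t)=\mathbb R\Psi(t)\subseteq K$.

As $\Lambda_t$ is affine in $t$, Lemma 3.3 applies to $\mathcal B=\{\Lambda_t\mid t\in\mathbb R^\nu\}$. If $\nu=1$ and the image of $\Psi$ spans $\mathbb R^n$, then $X'=0$ and $\dim X=e+1$. □

**Proof of Corollary 2.4.** The first assertion is Theorem 2.3 with $A=K$. If a polynomial curve in $K$ has the same span as $K$, then Theorem 2.3(b) gives a complete perturbation.

Conversely, let a perturbation be complete. Its visible directions lie in $K$, and they span $\operatorname{span}K$. Otherwise some linear objective would vanish on them but not on $K$. Since $K=-K$, the origin would not be stationary for this objective, and by Theorem 2.3(a) it would not be rejected.

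Choose finitely many visible directions spanning $\operatorname{span}K$, and preimages of them under $\Psi$. By interpolation some polynomial curve in $\mathbb R^\nu$ passes through these preimages. Its composition with $\Psi$ is the required curve. □

For Theorem 2.5 we need the following results from algebraic geometry.

**Theorem 3.4.** *Let $Q$ be a nonsingular, geometrically irreducible projective variety over $\mathbb R$.*

(a) ([C], [K-M-M]) *If the anticanonical bundle of $Q$ is ample, then $Q$ is rationally connected over $\mathbb C$.*

(b) ([K2], Corollary 1.7, and [K3], Theorem 23) *If $Q$ is rationally connected over $\mathbb C$, then any finite subset of a connected component of $Q(\mathbb R)$ lies in the image of $\mathbb P^1(\mathbb R)$ under a real morphism $\mathbb P^1\to Q$.*

(c) ([K1], IV.1) *If the canonical bundle of $Q$ has a nonzero section, then $Q$ is not uniruled. So for each $e$, the images of the nonconstant complex morphisms $\mathbb P^1\to Q$ of degree at most $e$ lie in a proper algebraic subset $Q_e$.*

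Theorem 23 of [K3] is stated for dimension at least three. In lower dimensions one applies it to $Q\times\mathbb P^3$ and projects.

**Proof of Theorem 2.5.** We first show that $M$ is conical, with $K=\{p_1=\dots=p_k=0\}$. This is known (compare [B-M-S]), and the argument is short.

For $\omega$ in the unit sphere, $\lambda^{-\delta_i}G_i(\lambda\omega)$ extends smoothly to $\lambda=0$ with value $p_i(\omega)$. By Euler's identity, the gradients of the $p_i$ at a common zero are tangent to the sphere, and by assumption they are independent. So the common zero sets $\Sigma_\lambda$ of these functions on the sphere form a smooth isotopy of compact submanifolds for small $\lambda$. By isotopy extension there is a smooth family of diffeomorphisms $\psi_\lambda$ of the sphere with $\psi_0=\mathrm{id}$ and $\psi_\lambda(\Sigma_\lambda)=\Sigma_0$. For $\lambda\ge0$ put
$$\varphi(\lambda\omega)=\lambda\psi_\lambda(\omega)=\lambda\omega+\lambda^2\chi(\lambda,\omega),$$
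where $\chi$ is smooth. Then $\varphi'(x)=I+O(|x|)$. So $\varphi$ is a local $C^1$ diffeomorphism, and it carries $M$ onto the stated cone.

The variety $Q$ is a nonsingular complete intersection of positive dimension. It is therefore geometrically irreducible, and its canonical bundle is $\mathcal O_Q(\sum\delta_i-n)$. Each connected component of $Q(\mathbb R)$ is a real analytic manifold of dimension $\dim Q$, and so is Zariski dense in $Q$. It follows that the lines in one component span $\operatorname{span}K$, and that every proper algebraic subset of $Q$ meets $Q(\mathbb R)$ in a null set.

Let $\gamma$ be a nonzero polynomial curve in $K$ of degree at most $e$. Dividing by the greatest common divisor of its components and homogenizing gives a real morphism $\mathbb P^1\to Q$ of degree at most $e$. The image of $\mathbb P^1(\mathbb R)$ contains the line through each nonzero $\gamma(t)$. Conversely, a real morphism gives a polynomial curve in $K$ once a real point of $\mathbb P^1$ is chosen as the point at infinity. This point can be chosen outside any given finite set.

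By Corollary 2.4 and interpolation, finitely many lines can therefore be made visible by one perturbation exactly when they lie in the image of $\mathbb P^1(\mathbb R)$ under a real morphism to $Q$.

Suppose $\sum\delta_i<n$. Since $\mathbb P^1(\mathbb R)$ is connected, Theorem 3.4(a) and (b) give the criterion in (a). Applying them to finitely many lines of one component which span $\operatorname{span}K$, we obtain a polynomial curve with that span. Corollary 2.4 gives a complete perturbation.

Suppose $\sum\delta_i\ge n$. Then Theorem 3.4(c) applies. If a perturbation has at least two visible lines, then by Theorem 2.3(a) all its visible lines lie in $Q_e$ with $e=\dim X-1$. A single point is also a proper algebraic subset of $Q$. This proves (b), with the null set $Q(\mathbb R)\cap\bigcup_eQ_e$.

If in addition $k=n-2$, then $Q$ is a curve of positive genus. Every morphism $\mathbb P^1\to Q$ is constant, while $K$ contains infinitely many lines. This proves (c). □

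**Proof of Corollary 2.6.** The set $M$ is an algebraic cone, so $M=K$. It contains the curve
$$t\mapsto(1,t,t^2,t^4,\dots,t^{2^{n-2}}),$$
which spans $\mathbb R^n$. Theorem 2.3(b) gives a complete perturbation with $\dim X=2^{n-2}+1$.

Suppose that a perturbation has two visible lines, as every complete one does. By Theorem 2.3(a) there is a polynomial curve $\gamma$ in $M$, of degree at most $\dim X-1$, with two linearly independent values. The set $M\cap\{x_1=0\}$ is a line, so $\gamma_1$ is not identically zero. The equations give
$$\gamma_i/\gamma_1=(\gamma_2/\gamma_1)^{2^{i-2}},\qquad 2\le i\le n .$$
The rational function $\gamma_2/\gamma_1$ is not constant, since $\gamma$ does not lie in a line through the origin. So $\gamma_n/\gamma_1$ has degree at least $2^{n-2}$. Hence $\dim X-1\ge2^{n-2}$. □

**Proof of Proposition 2.7.** The case $K=\{0\}$ is covered by Corollary 2.4. Otherwise choose $d_1,\dots,d_l\in K$ spanning $\operatorname{span}K$, and a complement $X'$ of this span. Put $X=Y=(\ell_2)^l\times X'$, with elements $(z,z')$, where $z=(z_{ij})$, $1\le i\le l$, $j\ge0$. Let $\theta(z,z')=\sum_iz_{i0}d_i+z'$. For $t\in\mathbb R_+^l$ with $\sum t_i=1$, define
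$$\Lambda_t(z,z')=\bigl((t_iz_{i,j+1}-(1-t_i)z_{ij})_{i,j},\ z'\bigr).$$
These operators form a convex set.

The $i$-th recursion has a nonzero square summable solution only if $t_i>1/2$, and this holds for at most one $i$. So $\theta(\ker\Lambda_t)$ lies in one of the lines $\mathbb Rd_i\subseteq K$. At the $i$-th vertex of the simplex, the $i$-th block of $\Lambda_t$ is the backward shift and the other sequence blocks are $-I$. There $\Lambda_t$ is surjective and $\theta(\ker\Lambda_t)=\mathbb Rd_i$. Lemma 3.3 now gives a complete perturbation. □

**Proof of Proposition 2.8.** We may take $X=\mathbb R^2$ and $\theta=I$. By Theorem 2.3(a), some regular test at the origin makes a nonzero direction of $M$ visible. By symmetry we may assume that it is a multiple of $v_1=(1,0)$. In the notation of step 1 for this test,
$$h'(0)v_1\in N,\qquad h'(0)X+N=Y.\tag{2}$$

Put $v_2=(0,1)$. Suppose that there are regular tests at points $b_j=t_jv_2$, where $t_j\ne0$ and $t_j\to0$. Apply steps 1 and 2 at $b_j$, with $A=\mathbb Rv_2$. The resulting map $B$ has kernel in $\mathbb Rv_2$, so its target is not zero. That is, the closed span of $H(b_j)$ is not $Y$. Choose $\eta_j\in Y^*$ of norm one vanishing on $H(b_j)$.

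We claim that a subsequence of $(\eta_j)$ converges in norm. Use the notation of Lemma 3.1 for the test at the origin, with $\hat r=0$. Since $T_0$ is closed and of finite codimension, the implicit function theorem gives a $C^1$ map $\zeta$ from a neighbourhood of $0$ in $X\times T_0$ to $W$ such that
$$\zeta(0,0)=0,\qquad g_{\hat u}(x,\zeta(x,w))=0,$$
and such that $\partial_w\zeta(0,0)$ is the inclusion of $T_0$. For large $j$ and small $w$ we have $\eta_j\pi\zeta(b_j,w)=0$. Differentiating at $w=0$ and letting $j\to\infty$ shows that the norm of $\eta_j\pi$ on $T_0$ tends to zero. By the open mapping theorem, the same holds for the norm of $\eta_j$ on the closed subspace $\pi(T_0)$. So the distance from $\eta_j$ to the finite dimensional annihilator of $\pi(T_0)$ tends to zero. This proves the claim.

Let $\eta$ be the limit of the subsequence; it has norm one. By Lemma 3.1, each point of $H(0)$ is the value at $0$ of a continuous selection of $H$. Hence $\eta$ vanishes on $H(0)$, and so on $N$. From $\eta_jh(b_j)/t_j=0$ we also get $\eta h'(0)v_2=0$. By (2), $\eta=0$, which is a contradiction.

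So there is no regular test at the nonzero points of $\mathbb Rv_2$ near the origin. By Lemma 3.1(d), no objective is rejected at these points. □
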